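# On the equivalence of stable fixed-coefficient splitting methods and Douglas–Rachford splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** O'Connor and Vandenberghe identified the primal-dual hybrid gradient (PDHG) method with Douglas–Rachford splitting for a reformulated problem. We determine all splitting methods with fixed coefficients that have such a description, with no limit on memory or on the number of proximal steps, gradient steps, and linear operations. We assume that the method has no superfluous state variables or evaluations, and that its evaluations all influence one another. Then exactly one of two statements holds. Either the method is Douglas–Rachford splitting for a reformulated problem, with relaxation parameter two and one step per evaluation, or it amplifies perturbations exponentially on generic smooth strongly convex problems of suitable dimension and conditioning. A linear matrix inequality decides between the two cases. We find the exact boundary for multistep PDHG, for a three-operator extension, and for ADMM with a dual step length.

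**Keywords** Douglas–Rachford splitting · primal-dual algorithms · monotone operators · stability · linear matrix inequalities

**Mathematics Subject Classification** 47H05 · 49M27 · 65K05 · 90C25 · 93D09

## 1 Introduction

Splitting methods combine proximal operators and linear operations to solve problems such as

$$\text{minimize}\quad f(x)+g(Ax), \tag{1}$$

where $f$ and $g$ are closed convex functions. A familiar example is the primal-dual hybrid gradient (PDHG) iteration [8]

$$x^{k+1}=\mathrm{prox}_{\tau f}(x^k-\tau A^Tz^k),\qquad z^{k+1}=\mathrm{prox}_{\sigma g^*}\big(z^k+\sigma A(x^{k+1}+\theta(x^{k+1}-x^k))\big). \tag{2}$$

O'Connor and Vandenberghe [22] proved that, for $\theta=1$ and $\sigma\tau\|A\|^2\le1$, this is the Douglas–Rachford splitting (DRS) algorithm [17] for the problem

$$\text{minimize}\quad f(v_1)+\delta_{\{0\}}(v_2)+g(Av_1+Cv_2),\qquad CC^T=(\sigma\tau)^{-1}I-AA^T. \tag{3}$$

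The matrix $C$ is never computed. Its existence is enough to make the theory of DRS available for PDHG.

Which other algorithms have a hidden reformulation of this kind? Convergence is not the criterion. The iteration (2) converges for $\theta>1/2$ and $\sigma\tau\|A\|^2<4/(1+2\theta)$ [4], and we will see that only the parameters found in [22] give a DRS algorithm. There is, however, an obvious necessary condition. The DRS iteration is nonexpansive, so an algorithm equivalent to it cannot amplify a change of the starting point exponentially.

In this paper we show that this condition is also sufficient. We consider all algorithms that repeat a fixed sequence of linear operations and resolvent evaluations. Gradient steps, linear equations, momentum, inner loops of fixed length, and periodic step sizes are included. We assume that no state variable or evaluation is superfluous, and that every evaluation eventually influences every other. For such an algorithm, with $q$ evaluations per iteration, exactly one of the following holds.

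1. After the operators are scaled and padded with zero variables as in (3), each iteration is $q$ steps of DRS with relaxation parameter $\rho=2$ (the Peaceman–Rachford case). If there is one evaluation for each of two operators, one DRS step per iteration suffices, and we determine all admissible $\rho\in(0,2]$.
2. There is a $\gamma>1$ such that the map from the starting point to the $k$th iterate has Lipschitz constant at least $\gamma^k$, on every ball and for every $k$. This holds for generic functions in a class of smooth strongly convex functions, after the dimensions are multiplied by $2q$. For a method built from $A$ and $A^T$, this means that $A$ is replaced by a block-diagonal matrix with the same norm.

Thus a weak stability property on well-behaved convex problems implies nonexpansiveness for all maximal monotone operators. The reformulation does not have to be guessed, since it is computed from a linear matrix inequality. If that inequality is infeasible, no reformulation exists, even with a problem-dependent bi-Lipschitz change of variables. The theorem classifies the stable methods. It does not classify the convergent ones.

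Sections 2 and 3 contain the background and the definition of a splitting scheme. The main theorem is derived in Section 4, which ends with a discussion of earlier work, including the ideas that we borrow from robust control. Sections 5–7 treat the relaxation parameter, three families of examples, and extensions.

## 2 Background material

### 2.1 Reflected resolvents and the DRS algorithm

The resolvent of an operator $F$ is $J_F=(I+F)^{-1}$, and its reflected resolvent is $R_F=2J_F-I$. The map $F\mapsto R_F$ is a bijection from the maximal monotone operators on $\mathbb R^n$ to the nonexpansive maps of $\mathbb R^n$ [5, Chapter 23]. Operators with a linear graph correspond to matrices of norm at most one, and $R_{F^{-1}}=-R_F$. An evaluation $r=R_{tF}(y)$ produces a point $(x,u)$ in the graph of $F$, with

$$y=x+tu,\qquad r=x-tu,\qquad \|y\|^2-\|r\|^2=4t\,x^Tu. \tag{4}$$

Gradient evaluations are a special case. A convex function $h$ has a $\beta$-Lipschitz gradient if and only if it is the Moreau envelope, with parameter $1/\beta$, of a closed convex function $h_0$. Then $\nabla h(y)$ is the vector $u$ in (4) for $F=\partial h_0$ and $t=1/\beta$.

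For $a>0$ and an integer $p\ge0$, we call

$$\tilde F(v_1,v_2)=\begin{cases}at\,F(v_1/a)\times\mathbb R^p& v_2=0\\ \emptyset&\text{otherwise}\end{cases} \tag{5}$$

a *padded copy* of $tF$. Up to scaling, this is the operator used in [22]. It satisfies $R_{\tilde F}(ay,s)=(aR_{tF}(y),-s)$.

The DRS algorithm for $0\in\tilde F(v)+\tilde G(v)$, with relaxation parameter $\rho\in(0,2]$, is

$$Y^{j+1}=(1-\tfrac\rho2)Y^j+\tfrac\rho2R_{\tilde G}(R_{\tilde F}(Y^j)). \tag{6}$$

The solutions of the inclusion are the images under $J_{\tilde F}$ of the fixed points of (6).

### 2.2 Smooth strongly convex functions

For $\kappa>1$, let $\mathcal F_\kappa$ be the set of $(1/\kappa)$-strongly convex functions with $\kappa$-Lipschitz gradient on a given Euclidean space, modulo constants. A function is *smooth strongly convex* if it belongs to some $\mathcal F_\kappa$. Uniform convergence of gradients on bounded sets makes $\mathcal F_\kappa$ a complete metric space. A property of a tuple of functions is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, it then holds on a dense set.

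Proximal operators depend continuously on the function. Indeed, if $x=\mathrm{prox}_{tf}(y)$, then $x=\mathrm{prox}_{t\hat f}(x+t\nabla\hat f(x))$, so

$$\|\mathrm{prox}_{t\hat f}(\hat y)-x\|\le\|\hat y-y\|+t\|\nabla\hat f(x)-\nabla f(x)\|.$$

We call $f$ *regular* if it is $C^\infty$ and the eigenvalues of $\nabla^2f$ stay in a compact subset of $(1/\kappa,\kappa)$. Regular functions are dense in $\mathcal F_\kappa$, as one sees by mollifying and taking a convex combination with $\|x\|^2/2$. We will modify a regular function near distinct points $x_1,\dots,x_m$ in two ways.

1. *Moving points of the graph.* Fix smooth bump functions $\chi_j$ with disjoint compact supports, such that $\chi_j=1$ near $x_j$. If each $(\hat x_j,\hat u_j)$ is close to $(x_j,\nabla f(x_j))$, then
$$f(x)+\sum_j\chi_j(x)(\hat u_j-\nabla f(\hat x_j))^Tx$$
is regular, is close to $f$, and has gradient $\hat u_j$ at $\hat x_j$.

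2. *Prescribing Hessians.* Let $K$ be symmetric with eigenvalues in $(1/\kappa,\kappa)$. Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$, and put $\chi(s)=\chi_0(\epsilon\log(s/\epsilon))$. Add to $f$ the function
$$\tfrac12\chi(\|x-x_j\|)\,(x-x_j)^T(K-\nabla^2f(x_j))(x-x_j).$$
It is supported in the ball of radius $\epsilon$ about $x_j$. Since $|s\chi'(s)|+|s^2\chi''(s)|=O(\epsilon)$, the new Hessian on this ball is $(1-\chi)\nabla^2f(x_j)+\chi K+O(\epsilon)$. For small $\epsilon$ the new function is therefore regular, and its gradient is uniformly within $O(\epsilon)$ of $\nabla f$. At $x_j$ the gradient is unchanged and the Hessian is $K$.

### 2.3 Linear systems

The linear system

$$\xi^{k+1}=E\xi^k+Br^k,\qquad y^k=N\xi^k+Dr^k \tag{7}$$

has transfer function $H(\zeta)=D+N(\zeta I-E)^{-1}B$. We call it *reduced* if every state can be reached from zero, and $NE^k\xi=0$ for all $k\ge0$ implies $\xi=0$.

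We need the *bounded real lemma*: if (7) is reduced and $\|H(\zeta)\|\le1$ for $|\zeta|>1$, then there is a $P\succ0$ such that

$$\|E\xi+Br\|_P^2+\|N\xi+Dr\|^2\le\|\xi\|_P^2+\|r\|^2\qquad\text{for all }\xi,r,$$

where $\|\xi\|_P^2=\xi^TP\xi$.

We recall the classical proof [27]. Let $V_m(\xi)$ be the supremum of $\sum_{k<m}(\|y^k\|^2-\|r^k\|^2)$ over all inputs, for $\xi^0=\xi$. Parseval's identity and causality give $V_m(0)=0$ for all $m$. Since $\xi$ is reachable from zero, $V_m(\xi)$ is bounded above independently of $m$. As a finite partial supremum of a quadratic form, $V_m$ is a quadratic form. It is nondecreasing in $m$, and the choice $r=0$ shows that it is positive definite for large $m$. Finally,

$$V_{m+1}(\xi)\ge\|N\xi+Dr\|^2-\|r\|^2+V_m(E\xi+Br).$$

The limit of $V_m$ defines $P$.

## 3 Splitting schemes

### 3.1 Definition

A *scheme* with $q$ *calls* is an iteration $\xi^{k+1}=T(\xi^k)$ of the form

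$$\begin{aligned}
y_i^k&=N_i\xi^k+\sum_{j<i}D_{ij}r_j^k,\qquad r_i^k=R_{t_iF_i}(y_i^k),\qquad i=1,\dots,q,\\
\xi^{k+1}&=E\xi^k+Br^k.
\end{aligned} \tag{8}$$

The real matrices and the step sizes $t_i>0$ are fixed, and the maximal monotone operators $F_i$ are arbitrary. The scheme may specify that several calls use the same operator. Its linear part is the system (7) with $D$ strictly block lower triangular. We partition $H$ into blocks $H_{ij}$ accordingly. For problem (1), the matrices may depend on $A$ in any way.

A scheme can be run with any *multiplicity* $d$. Each vector in (8) is then a matrix with $d$ columns, and the operators are arbitrary maximal monotone operators on these matrix spaces, with the Frobenius inner product. Suppose an algorithm for (1) is built from scalar combinations, products with $A$ and $A^T$, and inverses of polynomials in $A^TA$ or $AA^T$. Then multiplicity $d$ gives the same algorithm for the matrix $\mathrm{diag}(A,\dots,A)$.

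### 3.2 Assumptions

We use three assumptions.

1. *The scheme is reduced*, in the sense of §2.3. This can always be arranged by restricting the state to the reachable subspace and factoring out the states that never affect a call. The reduction changes neither $H$ nor the calls made from a reachable starting point.

2. *The scheme is irredundant.* Regard $\xi^0$ and the answers $r_i^k$ as independent variables. Every argument $y_i^k$, and every pair $(x,u)$ defined by (4), is a linear function of them. We require that $y_i^k$ is not identically equal to $x+t_iu$ for the pair $(x,u)$ of an earlier call to the same operator. Such a call would be useless, because its answer is known in advance.

3. *The scheme is connected.* The directed graph on $\{1,\dots,q\}$, with an edge from $j$ to $i$ when $H_{ij}\not\equiv0$, is strongly connected. This assumption is removed in §7.2.

A connected scheme with $q\ge2$ that calls each operator once per iteration is automatically irredundant. For if $y_i^k\equiv y_i^l$ with $l<k$, substituting $\xi^0=(\zeta I-E)^{-1}Bv$ and $r^j=\zeta^jv$ gives $(\zeta^k-\zeta^l)(H(\zeta)v)_i=0$. The $i$th block row of $H$ would then vanish.

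### 3.3 Stability

We write $\mathrm{Lip}$ for the Lipschitz constant. A scheme is *stable* if

$$\limsup_{k\to\infty}\ \mathrm{Lip}(T^k)^{1/k}\le1$$

whenever $d=2q$ and the operators are gradients of smooth strongly convex functions. This definition does not depend on the norm. It allows any subexponential growth and requires no uniformity in the functions.

## 4 DRS from stability

### 4.1 Growing modes and weights

Let $\gamma>0$ and $0<\delta<1$. A *$(\gamma,\delta)$-mode* is a solution $\hat\xi^k,\hat y^k,\hat r^k$ of the linear equations (7), with multiplicity $2q$, such that

$$\|\hat\xi^k\|\ge\gamma^k\|\hat\xi^0\|>0,\qquad\|\hat r_i^k\|\le\delta\|\hat y_i^k\|\qquad\text{for all }i,k. \tag{9}$$

For positive weights $\lambda_i$ we write $\Lambda=\mathrm{diag}(\sqrt{\lambda_1}I,\dots,\sqrt{\lambda_q}I)$. We first show that *if there is no $(\gamma,\delta)$-mode, then $E$ has spectral radius less than $\gamma$, and there are positive weights with*

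$$\delta\,\|\Lambda H(\zeta)\Lambda^{-1}\|\le1\qquad\text{for }|\zeta|\ge\gamma. \tag{10}$$

We identify a complex vector with two real columns. If $Ev=\zeta v$ with $v\ne0$ and $|\zeta|\ge\gamma$, then $\hat\xi^k=\zeta^kv$, $\hat r^k=0$, completed with zero columns, is a mode. We may therefore assume that $E$ has no such eigenvalue. Define $\psi(\zeta,v)\in\mathbb R^q$ by

$$\psi_i(\zeta,v)=\delta^2\|(H(\zeta)v)_i\|^2-\|v_i\|^2.$$

Let $\mathcal K$ be the convex hull of these vectors, for $|\zeta|=\gamma$ and complex unit vectors $v$. It is compact.

Suppose $\mathcal K$ meets $\mathbb R^q_+$. A point of the intersection with maximal coordinate sum is on the boundary of $\mathcal K$. By Carathéodory's theorem, applied in a supporting hyperplane, it is a convex combination $\sum_{l=1}^q\alpha_l\psi(\zeta_l,v_l)$. We take as the $l$th complex columns of $\hat r^k$, $\hat\xi^k$, and $\hat y^k$ the vectors

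$$\sqrt{\alpha_l}\,\zeta_l^kv_l,\qquad\sqrt{\alpha_l}\,\zeta_l^k(\zeta_lI-E)^{-1}Bv_l,\qquad\sqrt{\alpha_l}\,\zeta_l^kH(\zeta_l)v_l.$$

These sequences satisfy (7). Different frequencies occupy different columns, so there are no cross terms in the norms. Hence $\|\hat\xi^k\|=\gamma^k\|\hat\xi^0\|$ and

$$\delta^2\|\hat y_i^k\|^2-\|\hat r_i^k\|^2=\gamma^{2k}\sum_l\alpha_l\psi_i(\zeta_l,v_l)\ge0.$$

If $\hat\xi^0$ were zero, these inequalities and the triangular form of $D$ would give successively $\hat r_1^0=0,\dots,\hat r_q^0=0$. This contradicts $\|\hat r^0\|=1$. We have therefore constructed a mode.

If there is no mode, $\mathcal K$ is strictly separated from $\mathbb R^q_+$. There is then a $\lambda\ge0$ with $\lambda^T\psi<0$ on $\mathcal K$, and by compactness we can take $\lambda>0$. This is (10) on the circle $|\zeta|=\gamma$. The maximum principle extends it to the exterior, where $H$ is analytic, including at infinity.

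Now suppose the scheme is connected and has no mode with $\gamma>1$. Apply (10) along sequences $\gamma\downarrow1$ and $\delta\uparrow1$, with $\lambda_1=1$. Choose $\zeta_0$ of large modulus at which none of the nonzero blocks $H_{ij}$ vanishes. Then

$$\delta\sqrt{\lambda_i/\lambda_j}\,\|H_{ij}(\zeta_0)\|\le1$$

bounds $\lambda_i/\lambda_j$ along every edge. By connectedness, all weights stay bounded above and away from zero. A limit point gives positive weights with

$$\|\Lambda H(\zeta)\Lambda^{-1}\|\le1\qquad\text{for }|\zeta|>1. \tag{11}$$

### 4.2 From modes to convex functions

The inequalities (9) treat each call separately. We now realize all of them with one convex function for each operator. Suppose the scheme is irredundant and has a $(\gamma,\delta)$-mode. Choose $\kappa>1$ such that

$$\frac1\kappa<\frac{1-\delta}{t_i(1+\delta)},\qquad\frac{1+\delta}{t_i(1-\delta)}<\kappa,\qquad i=1,\dots,q. \tag{12}$$

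We show that *for generic functions in $\mathcal F_\kappa$, the Lipschitz constant of $T^k$ on every ball is at least $\gamma^k$, for every $k$.*

Fix $k$, an open ball $\mathcal B$, a point $\xi^0\in\mathcal B$, and a tuple of regular functions. Number the calls in the first $k$ iterations from $1$ to $kq$, and let $(x_j,u_j)$ be the graph point produced by call $j$.

We first arrange, by an arbitrarily small change of $\xi^0$ and the functions, that calls to the same function produce distinct points $x_j$. Suppose this holds for the first $m$ calls. Their graph points are linear functions of $(\xi^0,r_1,\dots,r_m)$. By the first modification in §2.2, every sufficiently small change of this vector occurs in a run with nearby regular functions, and the first $m$ points remain distinct. Call $m+1$, with step size $t$, reproduces an earlier point $x_j$ of the same function if and only if

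$$y_{m+1}=x_j+tu_j.$$

By irredundancy, each of these equations defines a proper subspace of the vectors $(\xi^0,r_1,\dots,r_m)$. A small change avoids all of these subspaces, which completes the induction.

Next we choose the Hessians. Let $\hat y_j$, $\hat r_j$ be the vectors of the mode at call $j$. Since $\|\hat r_j\|\le\delta\|\hat y_j\|$, there is a symmetric linear map $\Delta_j$ with

$$\Delta_j\hat y_j=\hat r_j,\qquad\|\Delta_j\|\le\delta.$$

One can take a multiple of a Householder reflection or of the identity. If $t$ is the step size of the call, then by (12) the eigenvalues of

$$K_j=t^{-1}(I-\Delta_j)(I+\Delta_j)^{-1}$$

lie in $(1/\kappa,\kappa)$. We use the second modification in §2.2, on disjoint balls, to make $K_j$ the Hessian at $x_j$. This changes the functions arbitrarily little and leaves the first $k$ iterations from $\xi^0$ unchanged.

The derivative of the reflected resolvent at call $j$ is now $2(I+tK_j)^{-1}-I=\Delta_j$. By the chain rule, the derivative of $T^k$ at $\xi^0$ maps $\hat\xi^0$ to $\hat\xi^k$. Its norm is therefore at least $\gamma^k$.

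It follows that, for each positive integer $l$, the tuples of functions with

$$\mathrm{Lip}(T^k|_{\mathcal B})>\gamma^k-1/l$$

form a dense set. The set is also open, because the inequality is witnessed by two starting points and the iterates depend continuously on the functions. Intersecting over $k$, $l$, and the balls with rational center and radius proves the claim.

### 4.3 The reformulation

Suppose the scheme is reduced and (11) holds. The bounded real lemma, applied to $\Lambda H\Lambda^{-1}$, gives a $P\succ0$ such that

$$\|E\xi+Br\|_P^2\le\|\xi\|_P^2+\sum_{i=1}^q\lambda_i\big(\|r_i\|^2-\|y_i\|^2\big)\qquad\text{for all }\xi,r, \tag{13}$$

where $y=N\xi+Dr$. This is a linear matrix inequality in $P$ and $\lambda$. We construct the reformulation from any solution with $P\succ0$ and $\lambda>0$.

Consider the quadratic forms

$$Q_i=\|\xi\|_P^2+\sum_{j<i}\lambda_j\|r_j\|^2-\sum_{j\le i}\lambda_j\|y_j\|^2.$$

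The form $Q_i$ depends only on $\xi,r_1,\dots,r_{i-1}$. Setting $r_i=\dots=r_q=0$ in (13) shows that it is nonnegative. Hence $Q_i=\|s_i\|^2$, where $s_i$ is a linear function of the same variables, with values in some $\mathbb R^{p_i}$. This factorization takes the place of the choice of $C$ in (3). Define

$$Y_i=(\sqrt{\lambda_i}\,y_i,\ s_i),\qquad Y_i'=(\sqrt{\lambda_i}\,r_i,\ -s_i).$$

Then $Y_1=S\xi$ for a matrix $S$ with $S^TS=P$, so $S$ is injective. For all $\xi$ and $r$,

$$\|Y_{i+1}\|=\|Y_i'\|\quad(i<q),\qquad\|S(E\xi+Br)\|\le\|Y_q'\|.$$

The equalities follow from the definitions, and the inequality is (13). Therefore the rules

$$U_iY_i'=Y_{i+1}\quad(i<q),\qquad U_qY_q'=S(E\xi+Br)$$

define linear maps of norm at most one on the subspaces of values of the $Y_i'$. We extend them by zero on the orthogonal complements. The range of $U_q$ is then contained in the range of $S$.

Let $\tilde F_i$ be the padded copy (5) of $t_iF_i$, with $a=\sqrt{\lambda_i}$ and $p=p_i$. The equation $r_i=R_{t_iF_i}(y_i)$ is equivalent to $Y_i'=R_{\tilde F_i}(Y_i)$. Consequently

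$$S\circ T=U_qR_{\tilde F_q}\cdots U_1R_{\tilde F_1}\circ S. \tag{14}$$

Finally, let $\tilde F=\tilde F_1\times\dots\times\tilde F_q$. Let $U$ be the block-cyclic matrix that applies $U_i$ to block $i$ and moves the result to block $i+1$, modulo $q$. Since $\|U\|\le1$, we have $U=R_L$ for a maximal monotone operator $L$ with a linear graph. The reformulated problem is

$$0\in\tilde F(v)+L(v). \tag{15}$$

The DRS iteration for (15) with $\rho=2$ is $Y^{j+1}=UR_{\tilde F}(Y^j)$. By (14), if $Y_1^0=S\xi^0$, then

$$Y_1^{qk}=S\xi^k\qquad\text{for all }k. \tag{16}$$

The intermediate DRS steps perform the calls of the scheme in their original order. The other blocks of $Y^0$ are arbitrary and never interact with this sequence.

The fixed points of the two iterations are in one-to-one correspondence. A fixed point $Y$ is determined by $Y_1$, which lies in the range of $U_q$ and so equals $S\xi$ for a unique $\xi$. By (14), $T(\xi)=\xi$. Conversely, the vectors $Y_i$ generated from a fixed point of $T$ form a fixed point of DRS. All the matrices are independent of the operators, and the same matrices serve for every multiplicity.

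For convex problems, the reformulation can itself be written as a convex minimization problem. If the $F_i$ are subdifferentials, then $\tilde F=\partial\tilde f$, and the reflected proximal operator of $\tilde f(v)+\tilde f^*(v')$ maps $(Y,Y)$ to $(R_{\tilde F}Y,-R_{\tilde F}Y)$. The symmetric matrix

$$\frac12\begin{bmatrix}U+U^T&U^T-U\\U-U^T&-U-U^T\end{bmatrix}$$

maps $(w,-w)$ to $(Uw,Uw)$ and $(w,w)$ to $(U^Tw,-U^Tw)$, so its norm is at most one. It is therefore the reflected proximal operator of a convex quadratic function $\phi$ whose domain is a subspace. DRS with $\rho=2$ for minimizing $\tilde f(v)+\tilde f^*(v')+\phi(v,v')$, started at $(Y^0,Y^0)$, generates the sequence $(Y^j,Y^j)$.

### 4.4 The equivalence and convergence results

We can now combine the three steps. If there is a mode with $\gamma>1$, the scheme is unstable by §4.2. If there is none, §4.1 gives (11), and §4.3 gives (13) and (16). Since DRS is nonexpansive and $S$ is injective, (16) bounds $\mathrm{Lip}(T^k)$ by the condition number of $S$, so the scheme is stable. This proves our main result.

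**Theorem 1** *For a reduced, irredundant, connected scheme, the following are equivalent.*

*(a) The scheme is stable.*

*(b) The inequality (11) holds for some positive weights.*

*(c) The linear matrix inequality (13) has a solution with $P\succ0$ and $\lambda>0$.*

*(d) There are scalings and padding dimensions in (5), a linear maximal monotone operator $L$, and an injective matrix $S$, such that DRS with $\rho=2$ for (15) reproduces the scheme as in (16), for all multiplicities and all maximal monotone operators.*

*(e) $\mathrm{Lip}(T^k)$ is bounded uniformly in $k$, the multiplicity, and the maximal monotone operators.*

*If these conditions fail, there are $\gamma>1$ and $\kappa>1$ such that, for $d=2q$ and generic functions in $\mathcal F_\kappa$, the Lipschitz constant of $T^k$ on every ball is at least $\gamma^k$ for every $k$.*

The value $\rho=2$ cannot be excluded from (d), because Peaceman–Rachford splitting is stable but does not always converge. The last statement concerns small perturbations and is compatible with convergence of the iterates.

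Applying (13) to the difference of two runs shows that $T$ is nonexpansive in $\|\cdot\|_P$. The standard results for nonexpansive maps therefore hold for every scheme in (a), and for all maximal monotone operators for which $T$ has a fixed point $\xi^\star$. The relaxed iteration $\xi^{k+1}=(1-\alpha_k)\xi^k+\alpha_kT(\xi^k)$ converges if $\alpha_k\in[0,1]$ and $\sum_k\alpha_k(1-\alpha_k)=\infty$ [5, §5.2]. The anchored iteration $\xi^{k+1}=(\xi^0+(k+1)T(\xi^k))/(k+2)$ satisfies [16]

$$\|\xi^k-T(\xi^k)\|_P\le\frac{2\|\xi^0-\xi^\star\|_P}{k+1}.$$

### 4.5 Related work

Interpretations of particular methods as DRS or proximal point iterations appear in [6, 12, 22]. Zhao, Lessard, and Udell [29] use transfer functions to test whether two given algorithms are equivalent.

Classification results begin with Ryu [24]. He showed that DRS is the only unconditionally convergent method for two operators that stores one vector and evaluates each resolvent once. Memory bounds and representations for more operators are given in [18, 20]. The closest result is that of Åkerman, Chenchene, Giselsson, and Naldi [1], who describe all averaged methods for sums of operators that have minimal memory and one evaluation per operator. Theorem 1 has neither restriction and allows matrix coefficients. Nonexpansiveness, which is a hypothesis in [1], is a conclusion here.

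Inequalities of the type (13) are widely used as certificates [15], and [26] characterizes the existence of quadratic Lyapunov inequalities of a prescribed form. Theorem 1 describes the behavior of the algorithm when (13) has no solution.

Several parts of the proof adapt known ideas. The separation argument in §4.1 follows the proofs that constant scalings are necessary for robustness to time-varying perturbations [19, 25]. Superpositions of sinusoids are used for a related purpose in [23], and an increase of dimension in [14]. In numerical analysis, Butcher [7] related stability on time-varying linear problems to a matrix inequality, and Hundsdorfer and Spijker [13] passed from such test problems to nonlinear ones for irreducible Runge–Kutta methods. Attia and Koren [3] proved exponential sensitivity of Nesterov's method by choosing the curvature along a trajectory. The construction of contractions from norm identities in §4.3 is standard in realization theory.

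## 5 Two operators and the relaxation parameter

Consider a reduced, connected scheme with one call to an operator $F$ and one to a second operator $G$. Its memory and its linear operations are arbitrary. In this case the product space is unnecessary. The map $U_2R_{\tilde F_2}U_1$ in (14) is nonexpansive, so it is the reflected resolvent of a maximal monotone operator $\tilde G$. This operator does not depend on $F$, and its resolvent requires one call to $G$. Equation (14) becomes $S\circ T=R_{\tilde G}R_{\tilde F_1}\circ S$.

For $\rho\in(0,2]$, apply this to $T_\rho=I+(2/\rho)(T-I)$. This scheme has matrices $I+(2/\rho)(E-I)$, $(2/\rho)B$, $N$, $D$, and transfer function $H(1+\rho(\zeta-1)/2)$. It is reduced and connected, and hence irredundant. The identity $S\circ T_\rho=R_{\tilde G}R_{\tilde F_1}\circ S$ says exactly that $Y^k=S\xi^k$ satisfies (6). By Theorem 1, such an identity holds if and only if $T_\rho$ satisfies (11). We have shown the following.

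**Theorem 2** *Let $\rho\in(0,2]$, and consider a reduced, connected scheme with one call to each of two operators. It is DRS with relaxation parameter $\rho$, iteration for iteration, for operators $\tilde F_1$, $\tilde G$ and an injective $S$ as above, if and only if there are positive weights with*

$$\|\Lambda H(\zeta)\Lambda^{-1}\|\le1\qquad\text{for }|\zeta-1+\rho/2|>\rho/2.$$

As an illustration, take (2) with $\theta=1$, $\sigma\tau\|A\|^2<1$, and $\rho=1$. The scheme $T_\rho$ satisfies (13) with equality for $\lambda=(1,\tau/\sigma)$ and

$$\|(x,z)\|_P^2=\|x\|^2-2\tau z^TAx+(\tau/\sigma)\|z\|^2.$$

Since $y_1=x-\tau A^Tz$, we find $Q_1=\|\tau C^Tz\|^2$, with $C$ as in (3). The general construction thus recovers the padding used in [22].

## 6 Examples

Condition (11) can be checked directly on the equations of an algorithm. Consider solutions of the linear equations in which every variable is a complex vector times $\zeta^k$. For all but finitely many $\zeta$, their amplitudes are described by $y=H(\zeta)r$. By (4), condition (11) is equivalent to the existence of positive weights $\omega_i=\lambda_it_i$ such that

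$$\Phi=-\sum_i\omega_i\,\mathrm{Re}(x_i^*u_i)\ge0 \tag{17}$$

on these solutions, for all but finitely many $\zeta$ with $|\zeta|\ge1$. Below, $A\ne0$, and the conclusions refer to the reduced schemes.

### 6.1 Multistep PDHG

Let $\bar w^k$ be the result of the step (2) from $w^k=(x^k,z^k)$, and consider

$$w^{k+1}=\sum_{j=0}^m(a_jw^{k-j}+b_j\bar w^{k-j}),\qquad\sum_j(a_j+b_j)=1,\quad\sum_jb_j\ne0.$$

The amplitudes satisfy $\bar w-w=p(\zeta)\bar w$, where

$$p(\zeta)=1-\frac{\sum_jb_j\zeta^{-j}}{\zeta-\sum_ja_j\zeta^{-j}},\qquad p(1)=0,\quad p(\infty)=1.$$

The subgradients of $f$ and $g^*$ have amplitudes $u=-K(\zeta)\bar w$, with

$$K(\zeta)=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix}+p(\zeta)M,\qquad M=\begin{bmatrix}I/\tau&-A^T\\-\theta A&I/\sigma\end{bmatrix}.$$

Since $K$ is not block triangular, neither is $H=2(I+\mathrm{diag}(\tau I,\sigma I)K)^{-1}-I$. The scheme is therefore connected.

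Suppose (17) holds. The diagonal blocks give $\mathrm{Re}\,p\ge0$, and the limit $\zeta\to1$ gives $\omega_1=\omega_2$. Hence the Hermitian part of $p(\zeta)M$ is positive semidefinite. As $\zeta\to1$ from outside the unit disk, the limits of $p/|p|$ fill a closed arc of length at least $\pi$. This arc lies in the right half-plane, so it contains $1$ and $\pm\mathrm i$. It follows that $M$ is symmetric and positive semidefinite. Conversely, these properties of $p$ and $M$ imply (17) with equal weights.

We conclude that *the method is DRS if and only if*

$$\theta=1,\qquad\sigma\tau\|A\|^2\le1,\qquad\mathrm{Re}\,p(\zeta)\ge0\ \text{ for }|\zeta|>1.$$

For relaxation with parameter $\rho>0$, we have $1/p=1+\rho/(\zeta-1)$, and the last condition is $\rho\le2$. For the inertial update $w^{k+1}=\bar w^k+\alpha(\bar w^k-\bar w^{k-1})$ with $\alpha\ge0$, we have $p=(1-1/\zeta)(1-\alpha/\zeta)$ and

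$$\mathrm{Re}\,p(e^{\mathrm i\varphi})=(1-\cos\varphi)(1-\alpha-2\alpha\cos\varphi).$$

The condition is $\alpha\le1/3$, the threshold that appears in the convergence proofs of [2, 9].

Nilsson, Åkerman, and Giselsson [21, §6.2] ask whether PDHG can be derived from DRS without a conservative step size restriction. For the standard iteration (6) and bi-Lipschitz changes of variables, the restriction $\sigma\tau\|A\|^2\le1$ cannot be weakened. Our result does not address derivations from their extension of DRS with unequal step sizes.

### 6.2 Three-operator extension

The PD3O algorithm [28] minimizes $f(x)+g(Ax)+h(x)$, where $h$ is convex with a $\beta$-Lipschitz gradient. With $b^k=\nabla h(x^k)$, it reads

$$\begin{aligned}
x^k&=\mathrm{prox}_{\tau f}(x^{k-1}-\tau A^Tz^{k-1}-\tau b^{k-1}),\\
z^k&=\mathrm{prox}_{\sigma g^*}\big(z^{k-1}+\sigma A(2x^k-x^{k-1}+\tau b^{k-1}-\tau b^k)\big).
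\end{aligned}$$

The calls to $f$, $h$, and $g^*$ feed one another cyclically, so the scheme is connected. Put $p=1-1/\zeta$. For $|\zeta|\ge1$ we have $\mathrm{Re}\,p\ge|p|^2/2$, with equality on the unit circle. The three graph points have amplitudes

$$\big(x,\ -px/\tau-(1-p)(A^Tz+b)\big),\qquad(x-b/\beta,\ b),\qquad\big(z,\ -pz/\sigma+A((1+p)x-\tau pb)\big),$$

where $x$, $z$, and $b$ are free. In the limit $p\to0$, the form $\Phi$ is affine in $x$, and (17) forces the three weights to be equal. With unit weights and $e=x-\tau A^Tz$,

$$\Phi=(\mathrm{Re}\,p)\Big(\frac{\|e\|^2}\tau+\frac{\|z\|^2}\sigma-\tau\|A^Tz\|^2\Big)-\mathrm{Re}(p\,e^*b)+\frac{\|b\|^2}\beta.$$

The minimum over $b$ of the last two terms is $-\beta|p|^2\|e\|^2/4$. Hence *PD3O is DRS, in the sense of Theorem 1, if and only if $\tau\beta\le2$ and $\sigma\tau\|A\|^2\le1$.* In [22], PD3O is derived from the three-operator method of Davis and Yin [10]. That method is the case $A=I$, $\sigma=1/\tau$, so it too is an instance of two-operator DRS in this sense.

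### 6.3 ADMM with a dual step length

The alternating direction method of multipliers (ADMM) for minimizing $f(x)+g(v)$ subject to $x=v$, with dual step length $\eta>0$, is

$$x^k=\mathrm{prox}_f(v^{k-1}-z^{k-1}),\qquad v^k=\mathrm{prox}_g(x^k+z^{k-1}),\qquad z^k=z^{k-1}+\eta(x^k-v^k).$$

The penalty parameter has been absorbed in $f$ and $g$. Put $e=x-v$, $p=1-1/\zeta$, and $c=1+\eta/(\zeta-1)$. The subgradient amplitudes are $u_1=-ce-pv$ and $u_2=ce$. Each involves both $x$ and $v$, so the scheme is connected, as in §6.1. We have

$$\Phi=\mathrm{Re}\big(c\,(\omega_1x-\omega_2v)^*e\big)+\omega_1\mathrm{Re}(p\,x^*v).$$

On the unit circle, $\mathrm{Re}\,c=1-\eta/2$ and $\mathrm{Im}\,c$ is unbounded in both directions. Thus (17) requires $(\omega_1x-\omega_2v)^*(x-v)$ to be real for all complex $x$ and $v$, which means $\omega_1=\omega_2$. With unit weights and $|\zeta|\ge1$,

$$\Phi=(\mathrm{Re}\,c)\|e\|^2+\mathrm{Re}(p\,e^*v)+(\mathrm{Re}\,p)\|v\|^2\ \ge\ \tfrac12(1-\eta)\|e\|^2+\tfrac12\|e+pv\|^2,$$

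with equality on the circle. Therefore *the method is DRS if and only if $\eta\le1$.* For $1<\eta<(1+\sqrt5)/2$, it converges [11] but amplifies perturbations exponentially in the sense of Theorem 1.

## 7 Extensions

### 7.1 The exact growth factor

Let the scheme be reduced and irredundant. Define $\gamma^\star$ as the infimum of the $\gamma>0$ for which there are $P\succ0$ and $\lambda>0$ with

$$\|E\xi+Br\|_P^2\le\gamma^2\|\xi\|_P^2+\sum_i\lambda_i(\|r_i\|^2-\|y_i\|^2)\qquad\text{for all }\xi,r. \tag{18}$$

For $\gamma>\gamma^\star$, the map $T$ is $\gamma$-Lipschitz in a norm that does not depend on the operators.

Let $0<\gamma<\gamma^\star$, and choose $\delta<1$ with $\gamma\delta^{-q}<\gamma^\star$. Suppose there is no $(\gamma,\delta)$-mode. Then (10) holds, and the bounded real lemma for $\delta\Lambda H(\gamma\zeta)\Lambda^{-1}$ gives

$$\gamma^{-2}\|E\xi+Br\|_P^2\le e_q,\qquad e_i=\|\xi\|_P^2+\sum_{j\le i}\lambda_j(\|r_j\|^2-\delta^2\|y_j\|^2). \tag{19}$$

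Setting $r_i=\dots=r_q=0$ shows that $e_{i-1}\ge\delta^2\lambda_i\|y_i\|^2$. Therefore

$$e_i\le\delta^{-2}e_{i-1}+\lambda_i(\|r_i\|^2-\|y_i\|^2).$$

Combining these inequalities turns (19) into (18), with $\gamma\delta^{-q}$ in place of $\gamma$ and with new positive weights. This contradicts the choice of $\delta$. A mode therefore exists, and §4.2 applies.

**Theorem 3** *Consider a reduced, irredundant scheme. If $\gamma>\gamma^\star$, then $\mathrm{Lip}(T^k)=O(\gamma^k)$, uniformly over all multiplicities and maximal monotone operators. If $0<\gamma<\gamma^\star$, there is a $\kappa$ such that $\mathrm{Lip}(T^k)\ge\gamma^k$ for all $k$, for $d=2q$ and generic functions in $\mathcal F_\kappa$.*

### 7.2 Schemes that are not connected

Partition the calls into the strongly connected components $\mathcal I$ of the graph in §3.2, ordered so that $H$ is block lower triangular. Suppose the scheme is irredundant and stable. By §4.2 it has no mode with $\gamma>1$, so $E$ has spectral radius at most one. The limit argument in §4.1, applied to the principal submatrix $H_{\mathcal I\mathcal I}$, shows that this submatrix satisfies (11). By §4.3, the reduced scheme with transfer function $H_{\mathcal I\mathcal I}$ is DRS.

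Conversely, assume these two properties and consider the difference of two runs. It satisfies (7) and $\|r_i^k\|\le\|y_i^k\|$. Write $y_{\mathcal I}^k=\bar y^k+e^k$, where $\bar y$ is the response of $H_{\mathcal I\mathcal I}$ to $r_{\mathcal I}$ from the zero state. The remainder $e$ is due to the initial difference and the earlier components. Form the vectors of §4.3 from $\bar y$ and $r_{\mathcal I}$. At each call,

$$\|Y_i'\|\le\|Y_i\|+\sqrt{\lambda_i}\,\|e_i^k\|,$$

and the maps $U_i$ do not increase the norm. Hence $\|r_{\mathcal I}^k\|=O(\sum_{l\le k}\|e^l\|)$. Since $\|E^k\|$ grows at most polynomially, induction over the components bounds $r^k$, and then $\xi^k$, by a polynomial in $k$ times the initial difference.

**Theorem 4** *A reduced, irredundant scheme is stable if and only if $E$ has spectral radius at most one and each component is DRS, in the sense that $H_{\mathcal I\mathcal I}$ satisfies (11). In that case $\mathrm{Lip}(T^k)$ is bounded by a polynomial in $k$, uniformly over all multiplicities and maximal monotone operators.*

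### 7.3 Variable coefficients

A finite run of an algorithm with any predetermined schedule of coefficients is a single iteration $T$ of (8), where $q$ is the total number of calls. Assume only that none of these $q$ calls is redundant. Let $c$ be the supremum of $\mathrm{Lip}(T)$ over smooth strongly convex functions, with multiplicity $q+1$. Given $c'>c$, choose $\gamma>c$ and $\delta<1$ with $\gamma\delta^{-q}=c'$.

We repeat the separation argument of §4.1 for the vectors

$$\big(\delta^2\|y_1\|^2-\|r_1\|^2,\ \dots,\ \delta^2\|y_q\|^2-\|r_q\|^2,\ \|E\xi+Br\|^2-\gamma^2\|\xi\|^2\big),$$

with $(\xi,r)$ on the real unit sphere. If their convex hull met $\mathbb R_+^{q+1}$, then $q+1$ real columns would give a solution of (9) for one iteration. The construction in §4.2 with $k=1$ would then give $\mathrm{Lip}(T)\ge\gamma>c$, which is impossible. Separation therefore yields (19) with $P=I$, and hence (18) with constant $c'$. Applying the construction of §4.3 with $(E\xi+Br)/c'$ as the final output gives

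$$T=c'\,U_qR_{\tilde F_q}\cdots U_1R_{\tilde F_1}U_0,\qquad\|U_i\|\le1.$$

Conversely, any such factorization gives $\mathrm{Lip}(T)\le c'$ for all maximal monotone operators. Thus $c$ is the infimum of the factors $c'$ for which the run can be written as $c'$ times a sequence of Peaceman–Rachford steps with varying scalings and linear parts.

## 8 Conclusion

The derivation of PDHG from DRS in [22] rests on completing $A$ to a multiple of a matrix with orthonormal rows. We have shown that a completion of this kind exists for every stable scheme that is reduced, irredundant, and connected, whatever its memory and its number of calls. The added variables factor the quadratic forms $Q_i$, and they are found by solving a linear matrix inequality.

The result also explains several familiar parameter bounds. The conditions $\sigma\tau\|A\|^2\le1$ for PDHG, $\alpha\le1/3$ for its inertial version, $\tau\beta\le2$ for PD3O, and $\eta\le1$ for ADMM are exactly the limits of the equivalence with DRS. A method may still converge beyond these limits, but its iterates then depend on the starting point with exponential sensitivity, even on some smooth strongly convex problems.
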